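# Two Steps Suffice: Cooperative Bandits When the Network Reads the Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for cooperative bandits over unreliable networks typically assume that message losses and delays are independent of the rewards. We remove this assumption. An adversary who sees every reward decides which messages arrive and when, subject only to connectivity within each window of $B$ rounds. For $N$ agents, $K$ arms and horizon $T$, we determine the minimax regret up to logarithmic factors and find a dichotomy. If each window has a connected set of links that supports *two* successive exchanges, the regret per agent is of order $\sqrt{KT/N}+\sqrt{KB}$, and the adversary gains nothing from seeing the rewards. If only *one* exchange is guaranteed, the regret increases by $\sqrt{\min\{T,NB\}}$. With two arms, cooperation is then useless for $NB$ rounds. The main tool is a concentration inequality for data selected by an adaptive network.

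## 1 Introduction

In the cooperative multi-armed bandit problem, $N$ agents face the same bandit and exchange observations over a network. The aim is for the group to explore only as much as a single learner would. On a fixed, reliable network this is possible up to an additive cost (Martínez-Rubio et al., 2019; Barnea et al., 2025).

Madhushani, Dubey, Leonard and Pentland (2021) asked how much of this benefit survives imperfect communication. Their treatment of link failures and delays relies on communication being independent of the learning process. Independence can fail in ordinary ways. A poor radio channel may both lower a reward and lose its report. A platform may connect users according to their experiences. An attacker who cannot forge messages may still suppress them.

In each case every reward an agent receives is genuine, but the sample is *selected*. On a changing network, the agent does not even know whom it should have heard from. Waiting for everyone removes the bias, but can take $NB$ rounds. We ask whether agents can benefit from one another sooner.

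**Contributions.** We let an adversary control all losses and delays after seeing the rewards, and give two algorithms based on Shared Interval Elimination (`SIE`).

First, we study *two-step* networks, in which each window has a connected graph that carries two successive exchanges. The graph may change completely between windows. Without knowing the graphs or $B$, `SIE-R` (Regions) gives every agent regret
$$O\Big(\frac1N\sum_{k>1}\frac{\log (NKT)}{\Delta_k}\Big)+\widetilde O\big(\sqrt{KB}\big),$$
where $\Delta_k$ is the gap of arm $k$. Its worst-case regret is $\widetilde O(\sqrt{KT/N}+\sqrt{KB})$. One exchange suffices if the graphs have bounded degree. Cooperative `UCB1`, in contrast, can suffer linear regret for order $\sqrt N$ rounds.

Second, we study *one-step* networks, which are only strongly connected in each window. Here `SIE-L` (Local) attains the same bounds with an additional $\widetilde O(\sqrt{\min\{T,NB\}})$.

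Finally, we prove that both worst-case rates are optimal up to logarithmic factors, for all $N$, $K$ and $B\le T$.

**Related Work.** Kolla et al. (2018) and Madhushani et al. (2021) analyze cooperative `UCB1` and obtain leading terms that scale with graph parameters such as the clique covering number. For fixed graphs, Barnea et al. (2025) obtain the centralized leading term with an additive $O(K\log T)$ per agent, and prove a lower bound of order $\sqrt{KT/N}+\sqrt K$. For constant $B$, we attain their lower bound up to logarithms even when the graph is rewired in response to the rewards. Xu and Klabjan (2023) treat random graphs that are independent of the rewards. Work on corrupted rewards (Liu et al., 2021) and malicious agents (Vial et al., 2022) concerns false data of limited amount or origin. Our adversary falsifies nothing, but it has no budget and acts on every agent.

The closest work is that of Lancewicki et al. (2021) on a single agent with reward-dependent delays. That agent knows which of its pulls are outstanding, and widens its intervals to cover all their possible outcomes, in the manner of Manski (1989). We likewise build lower bounds from rewards and upper bounds from losses. However, a constant fraction of the relevant pulls may be missing in our setting, so we must also limit how selectively they can be removed.

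Our connectivity conditions adapt $B$-strong connectivity (Nedić and Olshevsky, 2015) and interval connectivity (Kuhn et al., 2010). The star with a moving center in our lower bound is a known example from dynamic networks (Avin et al., 2008). Our concentration argument combines a union bound over short descriptions (Littlestone and Warmuth, 1986) with the idea of bounding the noise in a region by its perimeter, scale by scale (Leighton and Shor, 1989). Arm elimination follows Even-Dar et al. (2006).

## 2 Preliminaries

**Notation.** We write $[u,v)$ for $\{u,\dots,v-1\}$. Throughout, $N,K,T\ge2$ and $\lambda=10\ln(NKT)$. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\lambda$.

**Problem Setting.** A set $\mathcal V$ of $N$ agents plays $K$ arms with rewards in $[0,1]$. For the analysis, we order the means as $\mu_1\ge\dots\ge\mu_K$ and put $\Delta_k=\mu_1-\mu_k$.

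**Networked Communication.** Each round $t\le T$ has three parts.

1. Each agent $i$ pulls an arm $A_i(t)$ and receives an independent reward $r_i(t)$ from it.
2. Each agent broadcasts a message, which may depend on everything it knows.
3. The adversary decides which of the messages sent so far are delivered now, and to whom.

The adversary knows the instance, the algorithm, and all rewards and coin tosses up to and including round $t$. Let $\mathcal F_t$ denote the entire history through round $t$.

Let $D[u,v)$ be the directed graph with an arc $x\to y$ if a message sent by $x$ in round $u$ or later reaches $y$ before round $v$. A *window* is an interval $[(w-1)B+1,\,wB+1)$ with $wB\le T$. A directed graph *supports* an undirected graph $H$ if it contains every edge of $H$ in both directions.

**Definition 1 (One-step network).** For every window $[u,v)$, the graph $D[u,v)$ is strongly connected.

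**Definition 2 (Two-step network).** For every window $[u,v)$, there are a round $s$ with $u<s<v$ and a connected graph $H$ on $\mathcal V$ supported by both $D[u,s)$ and $D[s,v)$.

**Definition 3 (Degree-$d$ network).** For every window $[u,v)$, the graph $D[u,v)$ supports a connected graph $H$ on $\mathcal V$ of maximum degree at most $d$.

Definitions 2 and 3 each imply Definition 1, and all three allow arbitrary further deliveries. The 1-interval connected networks of Kuhn et al. (2010) are one-step with $B=1$. Their 2-interval connected networks are two-step with $B=2$.

**Exploration Strategy.** Both algorithms follow these rules.

1. Each agent keeps an interval for each mean, initially $[0,1]$. It broadcasts its whole history, including the messages it has received. It intersects its intervals with every interval it computes or receives.
2. An arm is *active* if its upper end is at least the lower end of every arm. If an intersection is ever empty, the agent treats all arms as active.
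3. After each round, the agent takes the longest initial run of rounds for which it knows the pulls of all $N$ agents. For an arm pulled $n\ge1$ times in those rounds, it computes the *pooled interval*: the empirical mean $\pm\sqrt{\lambda/(2n)}$.
4. Let $J=\lceil\log_2K\rceil$. Epoch $e=0,1,\dots$ has $J+1$ *stages* of $\tau=2^e$ rounds each, with *capacities* $\kappa=2^J,2^{J-1},\dots,1$. When a stage begins, agent $i$ forms a *list* $\mathcal K_i$ of its $\kappa$ widest active arms, or of all its active arms if there are fewer.

**Regret.** Agent $i$ has regret $\mathsf{Reg}_i(T)=\mathbb E\sum_{t\le T}\Delta_{A_i(t)}$, and the group regret is $\mathsf{Reg}(T)=\sum_i\mathsf{Reg}_i(T)$. One agent's share of the centralized rate is
$$R_\star=\min\Big\{\sqrt{\frac{\lambda KT}{N}},\ \frac\lambda N\sum_{k>1}\frac1{\Delta_k}\Big\},$$
with $1/0=\infty$.

**Organization.** Section 3 treats two-step and degree-$d$ networks, Section 4 treats one-step networks, and Section 5 gives lower bounds. The main text has proof sketches and the Appendix has complete proofs.

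## 3 Selection-Proof Confidence Intervals for Two-Step Networks

Averaging all received rewards can be worse than ignoring them. Recall that cooperative `UCB1` pulls the arm with the largest index $\widehat\mu_k+\sigma\sqrt{2(\xi+1)\log t/n_k}$. Here $\widehat\mu_k$ is the mean of the $n_k$ available samples, and $\sigma,\xi$ are constants.

**Proposition 1 (Failure of cooperative `UCB1`).** Let $K=2$, $B=3$ and $T=\lfloor\sqrt N/4\rfloor$, with $N$ large. There are an instance with gap $1/4$ and a two-step network on which cooperative `UCB1` has group regret at least $N(T-2)/16$.

Our algorithm instead measures how much freedom the adversary had in selecting the data.

**Probing.** In each round of `SIE-R`, agent $i$ draws a slot uniformly from $\{1,\dots,2\kappa\}$. If the slot is at most $|\mathcal K_i|$, the agent pulls that entry of its list and marks the pull as a *probe*. Otherwise it pulls a uniformly random active arm. Each listed arm is thus probed with probability $\rho=1/(2\kappa)$.

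**Codes.** Fix agent $i$ at the end of a stage. Let $S(u)$ be the set of agents whose round-$u$ pull it knows. These sets contain $i$ and shrink as $u$ grows. Since messages carry histories,
$$y\in S(v)\text{ and }x\to y\text{ in }D[u,v)\quad\Longrightarrow\quad x\in S(u),\text{ and } i\text{ knows this arc.}\tag{1}$$

A *code at time $v$* is a triple $(u,X,Z)$ with $u\le v$ and $X,Z\subseteq\mathcal V$. Its size is $|X|+|Z|$. It *names* the set of agents that can reach $X$ in $D[u,v)$ once $Z$ is deleted. For example, $(v,X,\emptyset)$ names $X$. The set named by a fixed code is determined before round $v$ is played.

Let $c(v)\ge1$ be the smallest size of a code at time $v$ that names $S(v)$. For a given $u$, the best code puts in $Z$ the outside in-neighbors of $S(v)$. It puts in $X$ one vertex from each sink component of the subgraph induced on $S(v)$. By (1), agent $i$ can therefore compute $c(v)$.

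**Regions.** A *box* is a set of pulls $Q=(S'\setminus S'')\times[v,v')$ within one stage, where $S'$ and $S''$ are named by codes at times at most $v$. Its *cost* is the total size of the two codes.

Take rounds $v_0<\dots<v_L$ in the stage, with $L\ge2$ a power of two. Put $S_a=S(v_a)$ and $c_a=c(v_a)$. Agent $i$ knows every pull in the *region*
$$\mathcal R=\bigcup_{a<L}S_{a+1}\times[v_a,v_{a+1}).$$
This region is the *outer box* $S_0\times[v_0,v_L)$, of cost $c_0$, with the following *holes* removed.

- **Short holes.** For $a<L$, the box $(S_a\setminus S_{a+1})\times[v_a,v_{a+1})$, of cost $|S_a\setminus S_{a+1}|$.
- **Holes of scale $w=1,2,4,\dots,L/2$.** For $a<L$ divisible by $2w$, the box $(S_a\setminus S_{a+w})\times[v_{a+w},v_{a+2w})$, of cost $c_a+c_{a+w}$.

Lemma 2 verifies this decomposition. The *roughness* of the region is
$$\theta=\frac1{|\mathcal R|}\sum_Q\sqrt{\operatorname{cost}(Q)\,|Q|},$$
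where $Q$ ranges over the outer box and the nonempty holes. The agent's own pulls in the stage also count as a region, with no holes, $c_0=1$ and $\theta=\tau^{-1/2}$.

**Update.** For each $b\le\tau$, the agent cuts the stage into cells of $b$ rounds and marks a round of smallest $c(\cdot)$ in each cell. It considers its own pulls and all regions defined by consecutive marks, and selects the least rough. This is a polynomial-time search.

Let $\Sigma_k^+$ and $\Sigma_k^-$ be the sums of $r$ and of $1-r$ over the probes of arm $k$ in the selected region. For each arm listed by every agent appearing in $\mathcal R$, the agent computes the interval
$$\Big[\frac{\Sigma_k^+}{\rho|\mathcal R|}-\varepsilon,\ \ 1-\frac{\Sigma_k^-}{\rho|\mathcal R|}+\varepsilon\Big],\qquad \varepsilon=\theta\sqrt{\frac{2\lambda}{\rho}}+\frac{\lambda\theta^2}{\rho}.\tag{2}$$

**Theorem 1 (`SIE-R` Regret).** Suppose that, with probability at least $1-1/T$, the network is two-step (in which case put $d=1$) or degree-$d$. Then `SIE-R`, given only $N$, $K$ and $T$, guarantees for every agent $i$ that
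$$\mathsf{Reg}_i(T)\le C\big(R_\star+\lambda^{9/2}\sqrt{KdB}\big).$$

*Proof sketch.* A box has few possible descriptions, and each fixes its agents before its rewards are drawn. Hence all boxes concentrate simultaneously, and (2) is valid on any network.

With two exchanges, the agents on both sides of the boundary of $S(\cdot)$ drop out of it during the window. Each agent drops out only once, so codes are short on average. This yields a region of roughness $\widetilde O(\sqrt{dB}/\tau)$.

The adversary can still widen an arm's interval by hiding its probes. However, the *average* width over the list is $O(\varepsilon)$, so each stage halves the number of wide arms. ∎

**Remark 1 (The three settings of Madhushani et al.).** Consider a fixed connected graph.

- If messages arrive independently with probability $p$, a union bound over a spanning tree shows that Theorem 1 applies with $d=1$ and $B=2\lceil p^{-1}\ln(4NT^2)\rceil$.
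- If delays are at most $\tau_{\max}$, even if they depend on the rewards, it applies with $B=2(\tau_{\max}+1)$.
- If each transmitted reward can be altered by less than $1/2$, agents can first round rewards at random to $\{0,1\}$, preserving the means. Each receiver undoes the corruption by rounding and recomputes the intervals from the histories.

In each case the leading term of the group regret is $O(\sum_{k>1}\lambda/\Delta_k)$, whatever the graph. The price is a richer protocol than theirs, since our agents retransmit their histories.

**Remark 2 (Oblivious networks).** If deliveries are fixed in advance, the observer's identity already determines $S(v)$. Using that identity as a code gives $c(v)=1$. The proof of Theorem 1 then applies, with $d=1$, to every one-step network. The extra term in the next section is therefore caused by adaptivity.

## 4 Local Certificates for One-Step Networks

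With one exchange, short codes need not exist. An interval computed from one agent's own pulls, however, is valid no matter who gets to hear it.

In each stage, `SIE-L` sets
$$n=\min\{N,\max\{1,\lfloor\tau/(2B)\rfloor\}\},\qquad q=\lceil\kappa/n+2\lambda\rceil,\qquad h=\lfloor\tau/(2q)\rfloor.$$
If $h\ge1$, each agent draws $q$ slots independently and uniformly from $\{1,\dots,\kappa\}$. For each draw that selects an entry of its list, it pulls that arm $h$ times and computes the empirical mean $\pm\sqrt{\lambda/(2h)}$. These runs take place in the first half of the stage. In all other rounds, and always after round $3NB$, the agent pulls a uniformly random active arm.

**Theorem 2 (`SIE-L` Regret).** On a one-step network, `SIE-L`, given $N$, $K$, $T$ and $B$, guarantees for every agent $i$ that
$$\mathsf{Reg}_i(T)\le C\Big(R_\star+\lambda^3\big(\sqrt{KB}+\sqrt{\min\{T,NB\}}\big)\Big).$$

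*Proof sketch.* In the second half of a stage, each agent hears from $n$ agents of the adversary's choosing. With high probability, every set of $n$ agents has tested enough arms to halve the number of wide ones. ∎

## 5 Lower Bounds

**Theorem 3 (Minimax Lower Bounds).** Let $B\le T$. The following hold for every algorithm, even with shared randomness.

(a) There are an instance and a degree-2 network fixed in advance, which is also two-step if $B\ge2$, such that
$$\mathsf{Reg}(T)\ge\frac NC\min\big\{T,\ \sqrt{KT/N}+\sqrt{KB}\big\}.$$

(b) For each $2\le d\le N$, there are an instance and an adversary producing a degree-$d$ network such that
$$\mathsf{Reg}(T)\ge\frac NC\sqrt{\min\{T,dB\}}.$$

(c) For $B\ge2$, the bound in (b) with $d=N$ also holds for an adversary that, in every window, uses one strongly connected *directed* graph in two consecutive rounds.

*Proof sketch.* Part (a) uses a slow path. For (b), the adversary uses stars with a new center in each window. A center speaks before it can process what its leaves say, so the leaves learn only the histories of the centers. The adversary chooses centers by rejection sampling, so that these histories have the same law under two opposite instances. ∎

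The trivial bound $T$, together with Theorems 1–3, gives the following rates.

**Corollary 1 (Minimax Rates).** For $B\le T$, the minimax values of both $\max_i\mathsf{Reg}_i(T)$ and $\mathsf{Reg}(T)/N$ are as follows.

| Adaptive network | Minimax regret per agent |
|---|---|
| Two-step ($B\ge2$), or of bounded degree | $\widetilde\Theta\big(\min\{T,\ \sqrt{KT/N}+\sqrt{KB}\}\big)$ |
| One-step | $\widetilde\Theta\big(\min\{T,\ \sqrt{KT/N}+\sqrt{KB}+\sqrt{\min\{T,NB\}}\}\big)$ |

**Remark 3 (Size of the separation).** Take $K=2$ and $T=N$. On 2-interval connected networks, every agent has polylogarithmic regret. On 1-interval connected networks, the average regret can be forced to order $\sqrt T$, the rate of an isolated agent. Part (c) shows that two-way links cannot be dropped from Definition 2.

## 6 Conclusions

We determined the minimax regret of cooperative bandits, up to logarithmic factors, when losses and delays are chosen with knowledge of the rewards. Links that last for two exchanges neutralize the adversary, while links that last for one do not.

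For degree-$d$ networks, our bounds on the network term are $\sqrt{(K+d)B}$ and $\sqrt{\min\{Kd,\,K+N\}B}$ at large horizons. They match when $K$ or $d$ is bounded, or when $d$ is of order $N$, and we leave the general case open. We also leave open the right powers of $\lambda$, and whether short messages suffice.

## A Proof of Theorem 1

Call an interval *correct* if it contains its mean. When all intervals are correct, three facts hold.

- **(F1)** Arm 1 is always active.
- **(F2)** Intervals and active sets shrink over time and along every chain of delivered messages.
- **(F3)** If all of an agent's active arms have width at most $\omega$, they have gap at most $2\omega$.

The first lemma reduces regret to interval widths. It applies to both algorithms.

**Lemma 1.** Let $\Gamma\ge1$. Suppose that the following hold with probability at least $1-C/T$:

- the network is one-step;
- all non-pooled intervals that agents compute are correct;
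- whenever all intervals are correct, each epoch ending by round $3NB$ leaves every active arm of every agent with width at most $\Gamma/\tau$.

Then $\mathsf{Reg}_i(T)\le C(R_\star+\lambda^2\Gamma)$.

*Proof.* We use two more events, each of probability at least $1-C/T$.

First, all pooled intervals are correct. The rewards of an arm, ordered by round and then by agent, are i.i.d., and a pooled interval uses a prefix of this sequence. Hoeffding's inequality and a union bound over arms and prefix lengths apply.

Second, for every arm and every interval of rounds,
$$\text{number of pulls}\ \ge\ \tfrac12\,(\text{sum of their conditional probabilities})-\lambda.\tag{3}$$
Indeed, a Bernoulli variable $Y$ of mean $y$ satisfies $\mathbb Ee^{-Y+y/2}\le1$. Apply Markov's inequality to the resulting supermartingale and take a union bound.

Failure of any of these events contributes $O(1)$ regret, so assume they all hold. Every stage but the first is no longer than the time preceding it. Hence an arm that is inactive after round $t\ge1$ is not pulled after round $2t$.

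*Early rounds.* Put $t_0=3NB$ and $\Gamma'=8(J+1)\Gamma$. After round $t\le t_0$, either $t<J+1$ or the last completed epoch has $\tau\ge t/(4(J+1))$. In both cases all active arms have gap at most $\Gamma'/t$. The regret through round $2t_0$ is therefore at most $2+2\Gamma'(1+\ln T)\le C\lambda^2\Gamma$.

*Late rounds.* Let $g_l=2^{-l}\min\{1,\Gamma'/t_0\}$, and let $\nu_l$ be the number of arms with gap at most $g_l$. Define
$$s_l=\Big\lceil\frac{132\,\nu_l\lambda}{Ng_l^2}\Big\rceil,\qquad t_{l+1}=t_l+s_l+NB.$$
We claim that after round $t_l\le T$, all active arms have gap at most $g_l$. This holds for $l=0$. Assume it for $l$.

Each complete window spreads a pull to a new agent until all know it. So by round $t_{l+1}$, everyone knows all pulls through round $t_l+s_l$. By (F2), an arm that is still active for some agent was active for all agents during those $s_l$ rounds. Each agent then pulled it with conditional probability at least $1/(2\nu_l)$ per round. By (3) it has at least $32\lambda/g_l^2$ pooled samples, and so width at most $g_l/4$. Now (F3) proves the claim.

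For any $m$, the pulls after round $2t_0$ with gap above $g_m$ thus cost at most
$$2\sum_{l<m}g_lt_{l+1}\le4g_0t_0+4\sum_{l<m}g_l(s_l+NB)\le C\Gamma'+\frac{C\lambda}N\sum_{l<m}\frac{\nu_l}{g_l}.$$

Take the least $m$ with $g_m\le\sqrt{\lambda K/(NT)}$. Then the last term, and the cost $Tg_m$ of the remaining pulls, are both $O(\sqrt{\lambda KT/N})$.

If $\Delta_2>0$, we may instead take the least $m$ with $g_m<\Delta_2$. The remaining pulls then cost nothing. For $l<m$ we have $\nu_l\le2(\nu_l-1)$, so $\sum_{l<m}\nu_l/g_l\le4\sum_{k>1}1/\Delta_k$. ∎

**Lemma 2.** A region and its holes partition its outer box.

*Proof.* Consider a pull of agent $j\in S_0$ during $[v_{a'},v_{a'+1})$. It lies outside $\mathcal R$ exactly when $j\in S_a\setminus S_{a+1}$ for some $a\le a'$, and this $a$ is unique. If $a=a'$, the pull lies in one short hole and in no other hole. If $a<a'$, exactly one dyadic interval of indices has $a$ in its left half and $a'$ in its right half. The pull lies in the hole of that interval and in no other. ∎

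In each stage we consider $2K+N$ processes $Y_j(u)\in[0,1]$, indexed by pulls $(j,u)$.

- For each arm $k$, we take $\mathbf 1\{j\text{ probes }k\text{ in round }u\}\,r_j(u)$, and the same with $1-r_j(u)$ in place of $r_j(u)$. For these, set $\beta=\rho$.
- For each agent $i$, we take $\mathbf 1\{j\text{ probes no arm of }\mathcal K_i\text{ in round }u\}$. For these, set $\beta=1$.

Let $y_j(u)=\mathbb E[Y_j(u)\mid\mathcal F_{u-1}]$, which is at most $\beta$.

**Lemma 3 (Concentration under selection).** Against any adversary, with probability at least $1-4(NKT)^{-2}$, every region of every agent in every stage satisfies, for all of these processes,
$$\sum_{\mathcal R}(Y-y)\le|\mathcal R|\big(\theta\sqrt{2\beta\lambda}+\lambda\theta^2\big)\le\beta\varepsilon|\mathcal R|.\tag{4}$$
On this event, all intervals (2) are correct.

*Proof.* Fix a process, two codes of total size $c\ge1$, and an interval $[v,v')$. Given $\mathcal F_{v-1}$, the box $Q$ they describe is deterministic. Given $\mathcal F_{u-1}$, the variables $Y_j(u)$ are independent across $j$. For $z\ge0$ they satisfy, conditionally,
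$$\mathbb Ee^{-z(Y-y)}\le e^{\beta z^2/2},\qquad \mathbb Ee^{z(Y-y)}\le e^{\beta(e^z-1-z)}.$$
These follow from $e^{-zY}\le1-zY+z^2Y/2$ and $e^{zY}\le1+(e^z-1)Y$. Iterating over rounds and applying the Chernoff method gives
$$-\sqrt{2\beta\lambda c|Q|}\ \le\ \sum_Q(Y-y)\ \le\ \sqrt{2\beta\lambda c|Q|}+\lambda c,\tag{5}$$
except with probability $2e^{-\lambda c}$.

A description consists of six round indices and four sets of total size $c$. Counting the choice of process as well, there are at most
$$(2K+N)(T+1)^6(4N)^c\le(NKT)^{8c}$$
cases. Summing over $c\ge1$ shows that (5) holds for all boxes with the stated probability.

Now use Lemma 2. Apply the upper bound in (5) to the outer box and the lower bound to each hole. This gives
$$\sum_{\mathcal R}(Y-y)\le\sqrt{2\beta\lambda}\,\theta|\mathcal R|+\lambda c_0.$$
The outer box contains $\mathcal R$, so $\theta|\mathcal R|\ge\sqrt{c_0|\mathcal R|}$. Hence $c_0\le\theta^2|\mathcal R|$, which proves the first inequality in (4). The second follows from $\beta\ge\rho$.

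Finally, suppose every agent in $\mathcal R$ lists arm $k$. Then (4) reads $\Sigma_k^+\le\rho|\mathcal R|(\mu_k+\varepsilon)$ and $\Sigma_k^-\le\rho|\mathcal R|(1-\mu_k+\varepsilon)$. So (2) is correct. ∎

In the next two lemmas the network is two-step (with $d=1$) or degree-$d$. We fix an agent $i$ at the end of a stage.

**Lemma 4 (Short codes).** Let $[u,v)$ be a window with $u$ and $v$ in the stage. Then some round $s$ with $u\le s\le v$ satisfies
$$c(s)\le2d\,|S(u)\setminus S(v)|+1.$$
Moreover, $S(u)\ne S(v)$ unless $S(v)=\mathcal V$.

*Proof.* The last statement follows from (1) and strong connectivity.

*Two-step networks.* Take $s$ and $H$ from Definition 2, and put
$$Z=S(u)\setminus S(s),\qquad X=(S(s)\setminus S(v))\cup\{i\}.$$
We show that the code $(u,X,Z)$ at time $s$ names $S(s)$.

By (1), every in-neighbor of $S(s)$ in $D[u,s)$ lies in $S(s)\cup Z$. Since $X\subseteq S(s)$, the named set is contained in $S(s)$.

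Conversely, take $y\in S(s)$ and follow a path in $H$ from $y$ to $i$. If the path stays in $S(s)$, it reaches $X$ while avoiding $Z$. Otherwise it first leaves $S(s)$ along an edge from some $y'$ to some $x\notin S(s)$. The arc $x\to y'$ lies in $D[s,v)$, so (1) forces $y'\notin S(v)$. Thus $y'\in X$, and again $y$ is named.

This code has size at most $|S(u)\setminus S(v)|+1$.

*Degree-$d$ networks.* Take $s=v$ and $Z=S(u)\setminus S(v)$. Let $X$ contain one vertex from each component of $H$ restricted to $S(v)$. By (1), the code $(u,X,Z)$ names $S(v)$. Unless $S(v)=\mathcal V$, each component has an $H$-neighbor in $Z$. Hence $|X|\le d|Z|+1$. ∎

**Lemma 5 (A smooth region exists).** If $\tau\le3NB$, the selected region has $\theta\le C\lambda^2\sqrt{dB}/\tau$.

*Proof.* Put $b=2B$ and $m=\lceil\log_2N\rceil$. If $\tau<4bm$, the agent's own pulls have $\theta=\tau^{-1/2}\le\sqrt{4bm}/\tau$, which suffices. Otherwise, let $L\ge2$ be the largest power of two with $2Lbm\le\tau$. Then $Lb>\tau/(4m)$ and $L\le N$.

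*Choosing a segment.* Group the first $2Lm$ cells of length $b$ into $m$ segments of $2L$ cells. The size $|S(\cdot)|$ is nonincreasing and lies between $1$ and $2^m$. So in some segment it starts at a value $n$ and stays at least $n/2$.

Each cell contains a window together with its right endpoint, so Lemma 4 applies in every cell. Either $n=N$, or an agent drops out in each of the $2L$ cells. In both cases $n\ge L$. Each agent drops out at most once, so the code sizes $\gamma_0,\dots,\gamma_{2L-1}$ at the segment's marks satisfy
$$\sum_a\gamma_a\le2dn+2L\le4dn.$$

*Choosing a shift.* For $0\le s<L$ and $w\in\{1,2,4,\dots,L\}$, let
$$\Phi_w(s)=\sum_{0\le a<L,\ w\mid a}\gamma_{s+a}.$$
This sum has $L/w$ terms, and each has average at most $4dn/L$ over $s$. With $\ell=1+\log_2L$, some shift therefore satisfies $\sum_ww\,\Phi_w(s)\le4dn\ell$. Take the region defined by the marks $s,\dots,s+L$.

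*Bounding its roughness.* Marks $w$ cells apart are at most $2wb$ rounds apart. The holes of scale $w$ have total cost $\Phi_w(s)$. Their agent sets are disjoint, so their total size is at most $2wbn$. The outer box satisfies the same two bounds with $w=L$. By two applications of Cauchy–Schwarz, these boxes contribute at most
$$\sum_w\sqrt{2bn\,w\Phi_w(s)}\le n\ell\sqrt{8db}$$
to $\theta|\mathcal R|$. The short holes contribute at most $n\sqrt{2b}$. Finally, $|\mathcal R|\ge\frac n2(L-1)b\ge nLb/4$. Hence
$$\theta\le\frac{18\,\ell\sqrt{db}}{Lb}\le\frac{72\,\ell m\sqrt{db}}\tau,$$
and $\ell,m\le\lambda$. ∎

Given $\omega$, call an arm *open* for an agent if it is active and has width greater than $\omega$.

**Lemma 6 (Halving).** Assume that (4) holds and all intervals are correct. Suppose every agent begins a stage with at most $\kappa$ open arms, and agent $i$ obtains $\varepsilon\le\omega/10$. Then $i$ ends the stage with fewer than $\kappa/2$ open arms.

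*Proof.* Let $W$ be the set of arms open for $i$ at the end, and assume it is nonempty. By (F2), each $k\in W$ was open at the start for $i$ and for every agent in $\mathcal R$. It is therefore on all their lists, and $i$ computes (2) for it.

For $k\in\mathcal K_i$, define the shortfall of probes
$$\delta_k=\sum_{(j,u)\in\mathcal R}\big(\rho\,\mathbf 1\{k\in\mathcal K_j\}-\mathbf 1\{j\text{ probes }k\text{ in round }u\}\big).$$
Adding (4) for the two processes of arm $k$ gives $\delta_k\ge-2\rho\varepsilon|\mathcal R|$. Applying (4) to the process of agent $i$ gives $\sum_{k\in\mathcal K_i}\delta_k\le\varepsilon|\mathcal R|$. Since $2\rho\kappa=1$, we obtain
$$\sum_{k\in W}\delta_k\le2\varepsilon|\mathcal R|.$$

For $k\in W$, the interval (2) has width $\delta_k/(\rho|\mathcal R|)+2\varepsilon$, and this exceeds $\omega\ge10\varepsilon$. Thus $\delta_k>4\varepsilon|\mathcal R|/\kappa$, and so $|W|<\kappa/2$. ∎

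We can now prove Theorem 1. Work on the event of Lemma 3, and consider an epoch ending by round $3NB$. Let $\bar\theta$ be the bound of Lemma 5, and put $\eta=\bar\theta\sqrt{2K\lambda}$ and $\omega=40\eta$.

If $\eta>1$, no arm is open. Otherwise $\kappa<2K$ gives $\varepsilon\le2\eta+2\eta^2\le\omega/10$ for every agent in every stage. The epoch starts with at most $2^J$ open arms per agent. By Lemma 6 and induction, none remains after the stage with $\kappa=1$.

Lemma 1 therefore applies with $\Gamma=C\lambda^{5/2}\sqrt{KdB}$. ∎

## B Proof of Theorem 2

Each local interval uses $h$ fresh samples of an arm chosen beforehand. There are at most $NT$ such intervals, so all are correct except with probability $2NTe^{-\lambda}$.

Condition on the history at the start of a stage with $h\ge1$. Fix an agent $i$, a set $W\subseteq\mathcal K_i$ with $|W|\ge\kappa/2$, and $n$ agents whose lists all contain $W$. The probability that none of their $qn$ draws selects an arm of $W$ is at most $2^{-qn}$. A union bound over these choices gives
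$$N\,2^\kappa N^n\,2^{-qn}\le N^{n+1}2^{-2\lambda n}\le N^2e^{-\lambda}.$$
We may thus assume that this happens in no stage.

Consider an epoch ending by round $3NB$. Let $\bar q$ be its largest value of $q$, and put $\omega=\sqrt{8\lambda\bar q/\tau}$. If $h=0$ in some stage, then $\omega>1$ and no arm is open. Otherwise $h\ge\tau/(4q)$, so every local interval has width at most $\omega$.

Suppose all agents begin a stage with at most $\kappa$ open arms. The second half of the stage contains at least $\lfloor\tau/(2B)\rfloor-1$ complete windows. Tracing them backward from agent $i$, each window adds an agent until all are included. Thus $i$ obtains the new local intervals of at least $n$ agents, counting itself.

By (F2), the arms still open for $i$ lie on the lists of all these agents. None of these arms was selected by them, since it would then have width at most $\omega$. Hence there are fewer than $\kappa/2$ such arms. By induction, the epoch ends with no open arms.

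Since $\tau\le3NB$, we have $n\ge\tau/(4B)$ and $\bar q\le8KB/\tau+3\lambda$. Therefore $\omega\le C\lambda(\sqrt{KB}+\sqrt\tau)/\tau$. Apply Lemma 1 with $\Gamma=C\lambda(\sqrt{KB}+\sqrt{\min\{T,NB\}})$. ∎

## C Proof of Theorem 3

**Part (a).** We follow the argument of Auer et al. (2002). Place the agents on a path. Deliver the messages of the last two rounds of each window immediately, or those of every round if $B=1$, and lose all others.

At most $3T/B$ rounds have deliveries. Hence any action can be influenced only by a fixed set of at most $M=T\min\{N,7T/B\}$ pulls. This set also contains every pull that can influence one of its members.

Under $\mathbb P_0$, let all arms be Bernoulli$(1/2)$. Under $\mathbb P_k$, raise the mean of arm $k$ by $\Delta=\frac16\min\{1,\sqrt{K/M}\}$. By the chain rule, the divergence between $\mathbb P_0$ and $\mathbb P_k$ on the fixed set is at most $4\Delta^2\,\mathbb E_0n_k$, where $n_k$ counts its pulls of arm $k$. Pinsker's and Jensen's inequalities give
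$$\frac1K\sum_k\mathbb P_k(A_i(t)=k)\le\frac1K+\sqrt{\frac{2\Delta^2M}K}\le\frac34.$$
So for some $k$,
$$\mathsf{Reg}(T)\ge\frac{NT\Delta}4=\frac N{24}\min\Big\{T,\ \max\big\{\sqrt{KT/N},\sqrt{KB/7}\big\}\Big\}.$$

**Part (b).** For $d<32$ the claim follows from (a). Otherwise put
$$m=\lfloor d/2\rfloor,\qquad W=\lfloor m/16\rfloor,\qquad t=\min\{T,WB\},\qquad\Delta=\frac1{8\sqrt t}.$$
Partition the agents into groups of size between $m$ and $2m-1$. In each group, call $\lfloor m/2\rfloor$ agents *candidates* and the rest *listeners*.

*Instances.* In instance $\pm$, one *risky* arm is Bernoulli$(1/2\pm\Delta)$, and all other arms pay exactly $1/2$. Give each agent $j$ an i.i.d. *record* $Y_j(1),Y_j(2),\dots$ drawn from the risky arm. Entry $u$ is the agent's reward if it pulls that arm in round $u$. Otherwise the adversary draws the entry itself.

Let $P_\pm^u$ be the law of $u$ entries. One entry has divergence at most $16\Delta^2$, so Pinsker's inequality gives
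$$\mathrm{TV}(P_+^u,P_-^u)\le\tfrac12\qquad\text{for }u\le2t.\tag{6}$$

*Adversary.* In round $u=wB\le t$, the adversary goes through the unexamined candidates of each group in a fixed order. In instance $\pm$, it accepts a candidate whose record so far is $y$ with probability
$$\frac{\min\{P_+^u(y),P_-^u(y)\}}{P_\pm^u(y)}.$$
The first accepted candidate becomes the group's *center* for this window. If the candidates run out, the group *fails* and any center is used.

The adversary joins each center to all members of its group, and joins the centers in a path. It delivers the round-$u$ messages both ways along these edges. This graph is connected and has degree at most $2m\le d$. No other message is delivered through round $t$. Afterward the adversary uses a fixed path.

*Indistinguishability.* A group's *transcript* consists of its accept and reject decisions, together with the accepted records at the time of acceptance. Each candidate is examined at most once. In both instances, it is accepted with record $y$ with probability $\min\{P_+^u(y),P_-^u(y)\}$. The transcript therefore has the same law in both instances. It is also independent of the listeners' records and of the algorithm's coins.

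By (6), each examination succeeds with probability at least $1/2$. Even $2W$ acceptances need at most $4W\le m/4$ examinations in expectation. By Markov's inequality, a group fails with probability at most $1/2$.

In a group that does not fail, each center has heard only that group's earlier centers when it speaks. So a listener's actions through round $t$ are a function of the transcript, the coins and its own record. This function is the same in both instances. Conditioning on the transcript and the coins, and using (6), gives
$$\mathbb P_+(A_i(u)\text{ is not risky})+\mathbb P_-(A_i(u)\text{ is risky})\ge\tfrac14$$
for every listener $i$ and round $u\le t$.

At least half of the agents are listeners, so the two group regrets sum to at least $Nt\Delta/8=N\sqrt t/64$. Since $t\ge\min\{T,dB\}/C$, the claim follows.

**Part (c).** For $N<32$ use (a). Otherwise repeat the construction with a single group and $m=N$. In round $wB-1$, accept two candidates $x$ and $x'$. In rounds $wB-1$ and $wB$, deliver messages from everyone to $x'$, from $x'$ to $x$, and from $x$ to everyone. This graph is strongly connected.

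Listeners and unexamined candidates hear only $x$. Its two messages depend on the accepted records, the coins, the messages of earlier agents in the role of $x$, and the one fresh entry $Y_x(wB)$. Given the transcript and the coins, a listener's actions therefore depend on at most $2t$ independent entries. By (6), the same bound follows. ∎

## D Proof of Proposition 1

Let arm 1 be Bernoulli$(1/2)$ and let arm 2 always pay $1/4$. The adversary holds back the messages of round 1. An unsampled arm has infinite index, so every agent tries both arms in rounds 1 and 2.

With probability at least $1/2$, some set $U$ of $\lceil N/2\rceil$ agents all receive $0$ from arm 1. The adversary then forms a clique on $U$ and attaches the other agents to it as a path. If there is no such set, it uses any connected graph. From round 2 on, it delivers all messages along this graph, including those held back. The network is two-step with $B=3$.

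Suppose that no member of $U$ has pulled arm 1 again before round $t$, where $3\le t\le T$. Each member then knows at least $N/2$ zeros for arm 1, and at most $T^2\le N/16$ rewards from outside $U$. Its empirical mean for arm 1 is at most $1/8$, and its bonus is below $1/8$ for large $N$. The index of arm 2 is at least $1/4$.

By induction, all of $U$ pulls arm 2 in rounds $3,\dots,T$. The group regret is therefore at least
$$\frac12\cdot\frac N2\cdot\frac{T-2}4=\frac{N(T-2)}{16}.\qquad∎$$
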